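\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\def\bx{\boldsymbol{x}}
\def\bz{\boldsymbol{z}}
\def\bu{\boldsymbol{u}}
\def\be{\boldsymbol{e}}
\def\bq{\boldsymbol{q}}
\def\br{\boldsymbol{r}}
\def\one{\mathbf{1}}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\rad{\mathrm{rad}}

\title{Power Diagram Subdivision in Deep Networks:\\ A Proof from One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We revisit the input space partition of a deep network (DN) whose layers are {\em max-affine spline operators} (MASOs). Balestriero, Cosentino, Aazhang, and Baraniuk showed that every layer cuts each cell left by the earlier layers along a {\em power diagram} with explicit centroids and radii. We prove this theorem in a few lines from one identity: up to a term shared by all competing cells, the Laguerre distance is twice the $\ell_1$ error made by using the wrong cell's affine map. The proof needs no lifted polytopes, no recursion over units, and no outside result, and it covers ties and degenerate weights. Tracking the same error through the layers gives a further conclusion: the partition of the entire DN is a single power diagram, with parameters in closed form.
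\end{abstract}

\section{Introduction}

Many deep networks (DNs) are built from affine maps and convex, piecewise affine nonlinearities such as ReLU, absolute value, and max-pooling. Each unit of such a DN outputs the largest of several affine functions, which makes each layer a {\em max-affine spline operator} (MASO) \cite{madmax}. Recording the winning function in every unit divides the input space into cells, and on each cell the DN is affine.

Balestriero, Cosentino, Aazhang, and Baraniuk \cite{bcab} described these cells exactly. {\em Their main theorem says that each layer subdivides every existing cell by a power diagram (PD), and it gives the centroids and radii in terms of the weights.} They reach it by passing from one unit to two, then to a layer, then to a layer that follows an affine map, and finally to the DN.

The subdivision picture has since been used for visualization \cite{splinecam} and for studying learned features \cite{lch,sparse}. Walker et al.\ \cite{sparse} take the theorem from \cite{bcab} and express its parameters through the Jacobian. A parallel line of work uses tropical geometry \cite{znl}. Within it, Mont\'ufar, Ren, and Zhang \cite[Section~2.4]{mrz} come closest to our argument: they sum the units of a layer and expand the sum of maxima into one maximum. The correspondence between maxima of affine functions and PDs is classical \cite{aurenhammer}. We borrow the idea of summing the units, and the expansion of the square, from \cite{aurenhammer,bcab,mrz}.

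In this paper, we compare the DN with a {\em frozen} copy in which every unit is forced to use a prescribed affine function. The Laguerre distance turns out to measure the error of that copy. Our contributions are as follows:
\begin{enumerate}
\item We give a short, self-contained proof of the subdivision theorem \cite[Theorem~5]{bcab}, including its centroids and radii, for all depths, widths, and weights (Section~\ref{sec:subdivision}). The unit and layer theorems (Section~\ref{sec:layer}) become special cases. Section~\ref{sec:compare} compares the proof with earlier routes.
\item We show by the same method that one PD generates the partition of the whole DN (Section~\ref{sec:single}). The first contribution does not depend on this one.
\end{enumerate}
The main proof appears in full in Section~\ref{sec:subdivision}. The appendices contain notes on conventions and the remaining proofs. All references to \cite{bcab} are to its arXiv version of May 2019.

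\section{Background on Max-Affine Spline Networks}

A MASO DN maps an input $\bx$ in a set $\X\subset\R^D$ to the feature maps $\bz^{(0)}(\bx)=\bx$ and $\bz^{(\ell)}(\bx)=f^{(\ell)}(\bz^{(\ell-1)}(\bx))\in\R^{D(\ell)}$ for $\ell=1,\dots,L$. Unit $k$ of layer $\ell$ computes
\begin{equation}
[f^{(\ell)}(\bu)]_k=\max_{r=1,\dots,R}\Big(\big\langle [A^{(\ell)}]_{k,r,\cdot},\bu\big\rangle+[B^{(\ell)}]_{k,r}\Big).
\label{eq:maso}
\end{equation}
The slopes $A^{(\ell)}$ and offsets $B^{(\ell)}$ are arbitrary. Nothing below changes if $R$ varies from unit to unit.

A {\em layer code} $\bq\in\{1,\dots,R\}^{D(\ell)}$ selects one affine function in each unit. Let $A^{(\ell)}_{\bq}$ be the matrix with rows $[A^{(\ell)}]_{k,[\bq]_k,\cdot}$, and let $B^{(\ell)}_{\bq}$ be the vector with entries $[B^{(\ell)}]_{k,[\bq]_k}$. In this notation, \eqref{eq:maso} says that for each $\bu$,
\begin{equation}
A^{(\ell)}_{\bq}\bu+B^{(\ell)}_{\bq}\le f^{(\ell)}(\bu)\quad\text{entrywise for all $\bq$, with equality for some $\bq$.}
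\label{eq:below}
\end{equation}
We call $\bq$ {\em active} at $\bu$ when equality holds, that is, when it selects a maximizer in every unit.

\begin{defn}
The {\bf cell} $\omega_{\br}$ of a code $\br=(\br^{(1)},\dots,\br^{(\ell)})$ is the set of $\bx\in\X$ such that $\br^{(i)}$ is active at $\bz^{(i-1)}(\bx)$ for $i=1,\dots,\ell$. The cell of the empty code is $\X$.
\end{defn}

The {\em frozen} DN with code $\br$ uses the selected functions whether or not they are active:
\[
\bz^{(0)}_{\br}(\bx)=\bx,\qquad
\bz^{(i)}_{\br}(\bx)=A^{(i)}_{\br^{(i)}}\bz^{(i-1)}_{\br}(\bx)+B^{(i)}_{\br^{(i)}}.
\]
Thus $\bz^{(i)}_{\br}(\bx)=A^{(1\to i)}_{\br}\bx+B^{(1\to i)}_{\br}$, where
\begin{equation}
A^{(1\to i)}_{\br}=A^{(i)}_{\br^{(i)}}\cdots A^{(1)}_{\br^{(1)}},\qquad
B^{(1\to i)}_{\br}=\sum_{j=1}^{i}A^{(i)}_{\br^{(i)}}\cdots A^{(j+1)}_{\br^{(j+1)}}B^{(j)}_{\br^{(j)}}.
\label{eq:products}
\end{equation}
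Empty products are identity matrices and empty sums are zero. If the true and frozen DNs agree at layer $i-1$, then they agree at layer $i$ exactly when $\br^{(i)}$ is active. Both start from $\bx$, so for $\bx\in\X$,
\begin{equation}
\bx\in\omega_{\br}\iff \bz^{(i)}_{\br}(\bx)=\bz^{(i)}(\bx)\ \text{ for all } i\le\ell.
\label{eq:agree}
\end{equation}

\section{Background on Power Diagrams}

A PD is a Voronoi diagram in which a constant is subtracted from the squared Euclidean distance to each site \cite{aurenhammer}.

\begin{defn}
\label{def:pd}
Given finitely many {\bf centroids} $\mu_j\in\R^D$ and {\bf radii} $\rad_j\in\R$, cell $j$ of the {\bf PD} with domain $\omega\subset\R^D$ is the set of $\bx\in\omega$ at which $j$ minimizes the {\bf Laguerre distance} $\|\bx-\mu_j\|^2-\rad_j$.
\end{defn}

In both definitions, a tied point belongs to all the tied cells. Our theorems identify the full set of active codes with the full set of minimizers. They therefore also hold for the disjoint cells used in \cite{bcab}, under any tie-breaking rule applied to both sides.

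\section{Power Diagram of a MASO Layer}
\label{sec:layer}

Let $\one$ be the all-ones vector. Denote the sum of the slopes selected by a layer code by
\[
\mu^{(\ell)}_{\bq}=\sum_{k=1}^{D(\ell)}[A^{(\ell)}]_{k,[\bq]_k,\cdot}=\big(A^{(\ell)}_{\bq}\big)^{\top}\one .
\]

\begin{thm}[{\cite[Theorems 2 and 3]{bcab}}]
\label{thm:layer}
The cells of a single layer $f^{(1)}$ with $K$ units form the PD with domain $\X$, centroids $\mu^{(1)}_{\bq}$, and radii $\|\mu^{(1)}_{\bq}\|^2+2\langle\one,B^{(1)}_{\bq}\rangle$, where $\bq\in\{1,\dots,R\}^K$.
\end{thm}

This is the case $\ell=1$ of Theorem~\ref{thm:main} below, whose proof does not use it. Taking $K=1$ gives the PD of a single unit.

{\bf Example 1:} Cells can be empty, but all $R^K$ of them can occur. Let $\X=\R^K$ and let unit $k$ compute $\max_r(r[\bx]_k-r^2/2)$. Then $\bq$ is the only active code at the point $\bx=\bq$.

\section{Power Diagram Subdivision of a MASO Deep Network}

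\subsection{The Subdivision Theorem}
\label{sec:subdivision}

We state the theorem with the sign convention of Definition~\ref{def:pd}. Appendix~\ref{app:conventions} reconciles it with the printed formulas of \cite{bcab}.

\begin{thm}[{\cite[Theorem 5]{bcab}}]
\label{thm:main}
Fix $1\le\ell\le L$ and a code $(\br^{(1)},\dots,\br^{(\ell-1)})$ with cell $\omega$. As $\br^{(\ell)}$ ranges over $\{1,\dots,R\}^{D(\ell)}$, the cells $\omega_{\br}$ of the codes $\br=(\br^{(1)},\dots,\br^{(\ell)})$ form the PD with domain $\omega$ and parameters
\begin{align*}
\mu^{(1\leftarrow\ell)}_{\br}&=\big(A^{(1\to\ell-1)}_{\br}\big)^{\top}\mu^{(\ell)}_{\br^{(\ell)}},\\
\rad^{(1\leftarrow\ell)}_{\br}&=\big\|\mu^{(1\leftarrow\ell)}_{\br}\big\|^2+2\big\langle\mu^{(\ell)}_{\br^{(\ell)}},B^{(1\to\ell-1)}_{\br}\big\rangle+2\big\langle\one,B^{(\ell)}_{\br^{(\ell)}}\big\rangle .
\end{align*}
\end{thm}

\begin{proof}
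Let $\bx\in\omega$. By \eqref{eq:agree}, layer $\ell$ receives the same input in the true and frozen DNs, so $\bz^{(\ell)}_{\br}(\bx)\le\bz^{(\ell)}(\bx)$ by \eqref{eq:below}. Expanding the square, and using this inequality in the last step, gives
\begin{align}
\big\|\bx-\mu^{(1\leftarrow\ell)}_{\br}\big\|^2-\rad^{(1\leftarrow\ell)}_{\br}
&=\|\bx\|^2-2\big\langle\mu^{(\ell)}_{\br^{(\ell)}},\bz^{(\ell-1)}_{\br}(\bx)\big\rangle-2\big\langle\one,B^{(\ell)}_{\br^{(\ell)}}\big\rangle\nonumber\\
&=\|\bx\|^2-2\big\langle\one,\bz^{(\ell)}_{\br}(\bx)\big\rangle\nonumber\\
&=\underbrace{\|\bx\|^2-2\big\langle\one,\bz^{(\ell)}(\bx)\big\rangle}_{\text{independent of the code}}
+\,2\big\|\bz^{(\ell)}(\bx)-\bz^{(\ell)}_{\br}(\bx)\big\|_1 .
\label{eq:identity}
\end{align}
The last norm vanishes exactly when $\br^{(\ell)}$ is active, and some $\br^{(\ell)}$ is active. Hence $\br^{(\ell)}$ minimizes the Laguerre distance exactly when $\bx\in\omega_{\br}$.
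\end{proof}

\begin{cor}[{\cite[Corollaries 1--3]{bcab}}]
\label{cor:convex}
Every cell is the intersection of $\X$ with a convex polyhedron.
\end{cor}

\subsection{Comparison with Earlier Derivations}
\label{sec:compare}

The derivation in \cite[Sections 4 and 5.1]{bcab} lifts each layer to a polytope, restricts it to the image of a cell, rewrites the restriction in input coordinates, and projects its faces. The parameters come from two chains of set identities \cite[Appendices C.4 and C.5]{bcab}. The first merges the PDs of two units and is then applied recursively. The second repeats the merger after an affine map. Each merger completes a new square and produces cross terms between units. None of these steps occurs above.

The shortest route that we can assemble from the literature has four steps. One expands the summed layer by the distributive law, as in \cite{mrz}. One checks that the maximizers of the expansion are the jointly active codes. One converts the maximum to a PD, as in \cite{aurenhammer}. Finally, one pulls that PD back through the earlier layers. Identity \eqref{eq:identity} replaces these steps by one evaluation in the input space. There is no intermediate diagram, and both inclusions between the cells, with ties, follow from the vanishing of a norm. The underlying algebra is the same, so the saving over this assembled route is smaller than the saving over \cite{bcab}. What we add is the reading of the Laguerre distance as an $\ell_1$ error, which also drives Section~\ref{sec:single}.

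\subsection{Recovering the Centroid and Radius}

The backpropagation rule of \cite[Section~5.3]{bcab}, in the form given by \cite[Proposition~1]{sparse}, can be read off \eqref{eq:identity}. On $\omega_{\br}$ the error is zero, so
\[
\rad^{(1\leftarrow\ell)}_{\br}=\big\|\mu^{(1\leftarrow\ell)}_{\br}\big\|^2+2\big\langle\one,\bz^{(\ell)}(\bx)\big\rangle-2\big\langle\mu^{(1\leftarrow\ell)}_{\br},\bx\big\rangle .
\]
Differentiating at an interior point of $\omega_{\br}$ gives $\mu^{(1\leftarrow\ell)}_{\br}=\nabla_{\bx}\langle\one,\bz^{(\ell)}(\bx)\rangle$.

\section{One Power Diagram for the Entire Network}
\label{sec:single}

Theorem~\ref{thm:main} uses a separate PD inside each parent cell. Pooling their centroids and radii into one PD does not in general reproduce the partition, as noted in \cite{sparse}. Identity \eqref{eq:identity} shows why: outside the parent cell, the frozen output can exceed the true one.

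Such an excess, however, must be inherited from an error in the preceding layer. We can therefore offset it by giving earlier layers more weight. Let
\[
M=\max_{2\le\ell\le L}\ \max_{d}\ \sum_{k=1}^{D(\ell)}\max_r\big|[A^{(\ell)}]_{k,r,d}\big|,
\]
with $M=0$ if $L=1$. Then $\|A^{(\ell)}_{\bq}\bu\|_1\le M\|\bu\|_1$ for all $\bq$, $\bu$, and $\ell\ge2$. For a code $\br$ of all $L$ layers, $\mu^{(1\leftarrow\ell)}_{\br}$ denotes the centroid of its first $\ell$ layer codes.

\begin{thm}
\label{thm:single}
Let $\varepsilon>0$ satisfy $2\varepsilon M<1$. As $\br$ ranges over all codes $(\br^{(1)},\dots,\br^{(L)})$, the cells $\omega_{\br}$ form the PD with domain $\X$ and parameters
\[
\overline{\mu}_{\br}=\sum_{\ell=1}^{L}\varepsilon^{\ell-1}\mu^{(1\leftarrow\ell)}_{\br},\qquad
\overline{\rad}_{\br}=\|\overline{\mu}_{\br}\|^2+2\sum_{\ell=1}^{L}\varepsilon^{\ell-1}\big\langle\one,B^{(1\to\ell)}_{\br}\big\rangle .
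\]
\end{thm}

The proof, in Appendix~\ref{app:single}, compares the weighted sums of all true and all frozen units,
\[
\Phi(\bx)=\sum_{\ell=1}^{L}\varepsilon^{\ell-1}\big\langle\one,\bz^{(\ell)}(\bx)\big\rangle,\qquad
\Phi_{\br}(\bx)=\sum_{\ell=1}^{L}\varepsilon^{\ell-1}\big\langle\one,\bz^{(\ell)}_{\br}(\bx)\big\rangle .
\]

\begin{cor}
\label{cor:regular}
Take $\X=\R^D$ in Theorem~\ref{thm:single}. Then $\Phi=\max_{\br}\Phi_{\br}$ is convex, $\omega_{\br}=\{\Phi=\Phi_{\br}\}$, and any two cells meet in a common, possibly empty, face.
\end{cor}

In the language of polyhedral geometry, the partition is {\em regular} \cite{bgh}. For ReLU DNs, Grigsby and Lindsey \cite{gl} showed that the cells form a polyhedral complex. The closest construction we know is that of \cite[Section~2.3]{mrz}, following \cite{znl}. It writes the DN output as a difference of convex functions and obtains a convex function whose linear regions refine those of the output. Here the cells are recovered exactly, for all weights. Two further ideas have precedents. Refining a regular subdivision by adding a small multiple of a second lifting function is standard \cite{drs}. For ReLU DNs with nonnegative weights, maximizing over all codes at once corresponds to maximizing over the policies of a Markov decision process \cite{gv}.

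{\bf Example 2:} The constant $2$ in Theorem~\ref{thm:single} cannot be replaced by a smaller one valid at every depth. Consider the scalar DN
\[
z^{(1)}=\max(x,0),\qquad z^{(2)}=\max(1-z^{(1)},0),\qquad z^{(\ell)}=\max(z^{(\ell-1)},0)\quad(\ell\ge3),
\]
for which $M=1$. If $\varepsilon>1/2$, then $c=\varepsilon+\dots+\varepsilon^{L-1}>1$ for large $L$. At $x=-1$ the active code has $\Phi_{\br}=c$. The code that selects the first argument of every maximum is not active there, yet it has $\Phi_{\br}=2c-1>c$. By \eqref{eq:global} below, its Laguerre distance is smaller.

\section{Conclusions}

Inside a parent cell, a wrong code can only lower the outputs of the next layer, and the Laguerre distance records the total loss. This observation proves the PD subdivision theorem together with its formulas. Adding the losses across layers with geometrically decreasing weights shows that the resulting partition is itself a PD.

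\appendix

\section{Additional Notes on Conventions}
\label{app:conventions}

Theorem~\ref{thm:main} differs from the printed form of \cite[Theorem~5]{bcab} in two details. Neither weakens it.

{\bf Sign of the radii.} The radii printed there are the negatives of ours. They fit the convention in which the radius is added to the squared distance, as in \cite[Appendix~C.5]{bcab}. We subtract it throughout, as do Definition~2, Theorems~2 and~3, and the two-layer step of \cite{bcab}. Under this convention our sign is the correct one. For the unit $\max(x,0)$ the centroids are $1,0$. The radii $1,0$ place the boundary at $x=0$, whereas the radii $-1,0$ would place it at $x=1$.

{\bf Accumulated offset.} In \eqref{eq:products}, the product that multiplies $B^{(j)}$ stops at $A^{(j+1)}$. The printed product also includes $A^{(j)}$. This is an index slip, since $B^{(j)}$ lies in the output space of layer $j$.

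\section{Proofs}

\subsection{Proof of Corollary~\ref{cor:convex}: Convex Cells}

The difference of two Laguerre distances is affine in $\bx$. By Theorem~\ref{thm:main}, each cell is therefore cut out of its parent by finitely many affine inequalities. The chain of parents ends at $\X$. \qed

\subsection{Proof of Theorem~\ref{thm:single}: One Power Diagram}
\label{app:single}

Fix $\bx\in\X$. Since $\mu^{(1\leftarrow\ell)}_{\br}=(A^{(1\to\ell)}_{\br})^{\top}\one$, expanding the square gives
\begin{equation}
\|\bx-\overline{\mu}_{\br}\|^2-\overline{\rad}_{\br}=\|\bx\|^2-2\Phi_{\br}(\bx).
\label{eq:global}
\end{equation}
Let $\be_\ell=\bz^{(\ell)}(\bx)-\bz^{(\ell)}_{\br}(\bx)$, so that $\be_0=0$. Apply \eqref{eq:below} at $\bu=\bz^{(\ell-1)}(\bx)$ and subtract the frozen recursion. This gives $\be_\ell\ge A^{(\ell)}_{\br^{(\ell)}}\be_{\ell-1}$ entrywise. The absolute values of the negative entries of $\be_\ell$ therefore sum to at most $M\|\be_{\ell-1}\|_1$, and so
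\[
\langle\one,\be_\ell\rangle\ge\|\be_\ell\|_1-2M\|\be_{\ell-1}\|_1 .
\]
Multiplying by $\varepsilon^{\ell-1}$ and summing over $\ell$ yields
\[
\Phi(\bx)-\Phi_{\br}(\bx)=\sum_{\ell=1}^{L}\varepsilon^{\ell-1}\langle\one,\be_\ell\rangle
\ \ge\ (1-2\varepsilon M)\sum_{\ell=1}^{L}\varepsilon^{\ell-1}\|\be_\ell\|_1 .
\]
By \eqref{eq:agree}, all the $\be_\ell$ vanish exactly when $\bx\in\omega_{\br}$. Thus $\Phi_{\br}(\bx)=\Phi(\bx)$ if $\bx\in\omega_{\br}$, and $\Phi_{\br}(\bx)<\Phi(\bx)$ otherwise. Since $\bx$ lies in some cell, the minimizers of \eqref{eq:global} are exactly the codes $\br$ with $\bx\in\omega_{\br}$. \qed

\subsection{Proof of Corollary~\ref{cor:regular}: Regularity}

The preceding proof shows that $\Phi=\max_{\br}\Phi_{\br}$ and $\omega_{\br}=\{\Phi=\Phi_{\br}\}$. Each $\Phi_{\br}$ is affine, so $\Phi$ is convex. For two codes $\br$ and $\br'$, the affine function $\Phi_{\br}-\Phi_{\br'}$ is nonnegative on the polyhedron $\omega_{\br}$, and its zero set there is $\omega_{\br}\cap\omega_{\br'}$. This intersection is therefore a face of $\omega_{\br}$ and, by symmetry, of $\omega_{\br'}$. \qed

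\end{document}
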